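# The Logarithmic Cost of More Auxiliary Tasks in Bootstrapped Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

State representations are often trained by predicting the values of random cumulants with temporal difference (TD) learning. It is natural to view these cumulants as a cheap substitute for the identity cumulant matrix, and to expect better features as their number $T$ grows. We show that in the worst case the opposite holds, and we find the exact order of the loss. We compare the best TD fixed point with $2k$ features to the best of all representations with $k$ features. Over all on-policy environments, the largest ratio of their approximation errors is $\Theta(\min\{k,\log(T/k)\})$, once $T$ exceeds a constant multiple of $k$. The upper bound needs no reversibility, diagonalisability or spectral gap, and it does not depend on the discount factor or the number of states. An alternating form of the TD updates attains it. The lower bound holds for every fixed point, so no update schedule can avoid it. On a task with two corridors, $O(1/\varepsilon)$ features trained on $O(1/\varepsilon)$ random cumulants reach relative error $\varepsilon$, whereas identity cumulants need a constant fraction of a tabular representation.

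## 1. Introduction

Le Lan et al. (2023) showed that the rule used to train auxiliary predictions determines which features are learnt. Monte Carlo (MC) training yields singular subspaces, while the fixed points of TD training are invariant subspaces. For TD, they adopt the identity cumulant matrix as the desirable reference. They then assess random cumulants by how well these recover its representation.

Singular subspaces are optimal for approximating value functions. Invariant subspaces of a non-normal matrix have no such guarantee, and they can be very sensitive to perturbation. The sampling noise in the cumulants might therefore do some good. We ask: **how does the quality of a bootstrapped representation depend on the number of tasks used to train it?**

We prove that in every on-policy environment, $T$ Gaussian cumulants give a TD fixed point with at most $2k$ features whose error is $O(\log(T/k))$ times the optimal rank-$k$ error (Theorem 1). A number of tasks proportional to $k$ thus gives a constant factor. We then construct environments in which every fixed point loses this logarithm, until the factor saturates at order $k$ (Theorem 2). Finally, we show that TD can need exponentially many random cumulants to approach the identity-cumulant representations, and that in our example it does much better before it gets there (Corollary 1).

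## 2. Background

A fixed policy induces a transition matrix $P$ on $S$ states. Let $\gamma\in[0,1)$ be the discount factor. Let $\xi$ be a stationary distribution with full support, and write $\Xi=\operatorname{diag}(\xi)$. We put $L=I-\gamma P$, so that $A=L^{-1}$ is the successor representation (Dayan, 1993).

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_U$ for the orthogonal projection onto a subspace $U$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

### 2.1 Auxiliary Tasks

A cumulant matrix $G\in\mathbb R^{S\times T}$ defines $T$ value functions $AG$. These are approximated by $\Phi W$, with tabular features $\Phi\in\mathbb R^{S\times d}$ and weights $W\in\mathbb R^{d\times T}$. The expected TD updates are

$$\Phi\leftarrow\Phi-\alpha\,\Xi(L\Phi W-G)W^\top,\qquad W\leftarrow W-\alpha\,\Phi^\top\Xi(L\Phi W-G).\tag{1}$$

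Since $\xi$ is stationary, $\Xi L$ has positive definite symmetric part. For small $\alpha$, each update therefore converges when the other variable is frozen at a full-rank value.

From now on we use orthonormal coordinates for the $\xi$-weighted norm. That is, we replace $P,\Phi,G$ by $\Xi^{1/2}P\Xi^{-1/2},\Xi^{1/2}\Phi,\Xi^{1/2}G$. Then $\|P\|\le1$, and the fixed points of (1) solve

$$(L\Phi W-G)W^\top=0,\qquad \Phi^\top(L\Phi W-G)=0.\tag{2}$$

A *critical representation* is the column span of a full-rank $\Phi$ that solves (2) for some $W$.

A matrix $X$ is *accretive* if $\operatorname{Re}x^*Xx\ge0$ for all complex $x$. The successor representation is accretive, because

$$A+A^\top-I=A(I-\gamma^2PP^\top)A^\top\succeq0.\tag{3}$$

### 2.2 Monte Carlo Representations

**Definition 1 (Approximation error).** For a subspace $U\subseteq\mathbb R^S$, let

$$\mathcal E(U)=\|(I-\Pi_U)A\|_F^2,\qquad \tau_k=\min_{\dim U\le k}\mathcal E(U)=\sum_{i>k}\sigma_i(A)^2 .$$

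Thus $\mathcal E(U)$ is the mean squared error of the best value approximation in $U$ when the reward is isotropic.

By *Gaussian cumulants* we mean that $G$ has independent standard normal entries in the coordinates above. When $\xi$ is uniform, these are the Gaussian cumulants of Le Lan et al. (2023), and $\mathcal E$ is their $l_1$-ball criterion for batch MC, in both cases up to scale.

MC training returns the top left singular subspace of $AG$. With $k$ features and $T\ge Ck/\varepsilon^2$ Gaussian cumulants, its error is at most $(1+\varepsilon)\tau_k$ with probability $0.9$ (Cohen et al., 2015). The MC guarantee therefore improves with $T$.

## 3. Bootstrapped Representations from Random Cumulants

Put

$$\Gamma=G/\sqrt T,\qquad N=\Gamma^\top A\Gamma,\qquad s_*=\lambda_{\min}\big((N+N^\top)/2\big)\ge0 .$$

The critical representations are exactly the invariant subspaces of $A\Gamma\Gamma^\top$ (Le Lan et al., 2023; see Appendix A). In particular, $A\Gamma Z$ is critical whenever $Z$ is invariant under $N$. We single out one such subspace.

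**Definition 2 (Dominant representation).** Let $d<\min\{S,T\}$ and $s\in[0,s_*]$. Order the eigenvalues of $N-sI$ so that $|\mu_1|\ge|\mu_2|\ge\cdots$. Let $Z_{d,s}$ be the real invariant subspace belonging to the eigenvalues of modulus greater than $|\mu_{d+1}|$. The dominant representation is $U_{d,s}=A\Gamma Z_{d,s}$.

This subspace always exists, is critical, and has dimension at most $d$.

To compute it, start from a matrix $W_0$ with $d$ orthonormal rows and iterate

$$\Phi_j=AGW_j^\top,\qquad W_{j+1}=\operatorname{orth}\big(\Phi_j^\top G/T-sW_j\big),\tag{4}$$

where $\operatorname{orth}$ returns an orthonormal basis of the row space.

For $s=0$ this is *alternating TD*: up to a change of basis, each update in (1) is run to convergence in turn. The choice $s=s_*$ offsets the correlation between each cumulant and its own value function, and we call it *centred alternating TD*. The two coincide when $T>S$, since then $s_*=0$.

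**Proposition 1 (Alternating TD).** For almost every $W_0$,

$$\limsup_{j\to\infty}\mathcal E(\operatorname{span}\Phi_j)\le\mathcal E(U_{d,s}).$$

If $|\mu_d|>|\mu_{d+1}|$, then $\operatorname{span}\Phi_j$ converges to $U_{d,s}$.

The first statement also covers representations that rotate forever because $d$ splits a complex conjugate pair. We can now state the main result.

**Theorem 1 (TD error bound).** Let $k\ge1$, $S>2k$, $\delta\in(0,1)$ and $T\ge C(k+\log(1/\delta))$. For Gaussian cumulants, with probability at least $1-\delta$,

$$\mathcal E(U_{2k,s_*})\le C\min\Big\{k,\ \log\frac{T}{k\delta}\Big\}\,\tau_k .$$

The same statement holds for $U_{2k,0}$ with the right-hand side multiplied by $1+kS/T^2$. For reversible chains, the minimum can be replaced by $1$ in both statements.

The proof is in Appendix B and has three steps.

1. Accretivity forces the eigenvalues omitted by the dominant representation to be small.
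2. Small eigenvalues are not enough, since a non-normal matrix can have small eigenvalues and a large norm. For an accretive matrix, however, a gap of a factor $\ell$ between the two forces a resolvent of size $e^{\Omega(\ell)}$.
3. The randomness of the cumulants keeps the $i$-th singular value of the resolvent polynomial in $T/i$.

The noise in the cumulants thus acts as a regulariser, which weakens as tasks are added.

**Remark (The ordering matters).** Le Lan et al. (2023) order the eigenvalues of $P$ by real part. This agrees with ordering those of $A$ by modulus when the spectrum is real, which is the setting of their stability theorem. For complex spectra, ordering by real part admits no bound in terms of $k$ alone.

To see this, let $k\ge3$ and $n>2k$. Take the disjoint union of a directed $n$-cycle and a symmetric two-state chain with second eigenvalue $\cos(2\pi k/n)$. The top $2k$ eigenvalues by real part omit this one. As $\gamma\to1$, the resulting error has limit at least $n^4/(4\pi^4k^4)$, while $\tau_k$ has limit at most $n^2/12$.

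## 4. More Tasks Can Hurt

The *corridor task* has $q\ge2$ corridors of length $n\ge2$, so that $S=qn$. The agent advances one state per step. From the end of a corridor it moves to the start of a uniformly chosen corridor. We set $\gamma=1-1/n$. The chain is irreducible and its stationary distribution is uniform.

**Proposition 2 (Corridors).** In the corridor task, $\|A\|_F^2\le2nS$, and $\tau_k\le8S^2/k$ for all $k\ge1$. If $\|\Gamma\Gamma^\top-I\|\le20^{-n}$, then every critical representation $U$ with $\dim U\le S/4$ satisfies

$$\mathcal E(U)\ge nS/500 .$$

Corridors whose length is of order $\log(T/k)$ show that Theorem 1 is sharp.

**Theorem 2 (Lower bound for all fixed points).** For all $k\ge1$ and $T\ge2k$, there are an irreducible chain with uniform $\xi$ and a discount factor with the following property. With probability at least $0.9$ over $T$ Gaussian cumulants, every critical representation $U$ of dimension at most $2k$ satisfies

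$$\mathcal E(U)\ge c\min\{k,\log(T/k)\}\,\tau_k .$$

Any linear value estimate lies in $U$. The lower bound therefore also holds when the main value function is learnt by TD.

The effect is also visible within a single environment.

**Corollary 1 (Few random cumulants beat the identity).** Consider the corridor task with $q=2$ and $n\ge4k$.

1. For $G=I$, every critical representation $U'$ of dimension at most $S/4$ has $\mathcal E(U')\ge n^2/250\ge\|A\|_F^2/1000$.
2. For $T\ge Ck$ Gaussian cumulants, with probability at least $0.9$, the representation $U=U_{2k,s_*}$ has $\mathcal E(U)\le Cn^2\log(T/k)/k$.
3. If also $T\le ke^{ck}$, then on the same event $\|\Pi_U-\Pi_{U'}\|\ge1/50$ for every $U'$ in part 1.

Le Lan et al. (2023) test empirically whether TD with random cumulants recovers the identity-cumulant subspace. With $n=4k$, part 3 shows that the dominant representation can need $e^{\Omega(S)}$ cumulants to do so. Parts 1 and 2 show that recovery is undesirable in this environment. The proofs are in Appendix C.

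## 5. Related Work

**Auxiliary tasks.** Lyle et al. (2021) analyse the limit of infinitely many random cumulants with fixed weights. Tang and Munos (2023) study joint TD dynamics, with guarantees for reversible chains. Ghosh and Bellemare (2020) use invariant subspaces to ensure stability. Li et al. (2026) analyse feature learning by neural TD on a constructed family of environments. We are not aware of an earlier bound, for general chains, on the error of TD representations relative to the optimum as a function of $T$.

Lyle et al. (2021) and Farebrother et al. (2023) observed that small numbers of auxiliary tasks can work best. Our results give a mechanism with the same qualitative effect, although our constants are too weak to explain those experiments.

**Sketching.** MC training with Gaussian cumulants is a form of randomised low-rank approximation (Halko et al., 2011; Cohen et al., 2015). Swartworth and Woodruff (2023) study the two-sided sketch $\Gamma^\top A\Gamma$ for symmetric $A$, and our centring plays the role of their trace correction. Non-normality, which causes the logarithm, is absent from their setting.

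**Non-normal matrices.** Additive noise is known to regularise resolvents (Śniady, 2002; Banks et al., 2023). Closest to our Lemma 3, Shah (2025) bounds the pseudospectrum of complex Haar compressions, with factors polynomial in the ambient dimension. We need real sketches, no dependence on $S$, and control of intermediate singular values. For the last of these we adapt the row-removal idea of Tao and Vu (2010). Lemma 2 adapts the maximum principle used by Tang and Zworski (1998). The determinant estimates in Lemmas 1 and 2 follow the tradition of the theory of dissipative operators (Gohberg and Krein, 1969).

## 6. Conclusion

The worst-case approximation factor of the best TD fixed point grows with the number of random tasks, at the rate $\min\{k,\log(T/k)\}$. This suggests choosing the number of tasks in proportion to the number of features. It also suggests judging cumulants by approximation error, since closeness to the identity-cumulant subspace can be misleading.

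Our analysis assumes tabular features and expected updates. The upper bound concerns the alternating schedule and a least-squares readout. It does not say which fixed point, if any, simultaneous updates select. We also do not know whether the factor $1+kS/T^2$ for uncentred updates is sharp.

## Appendix A. Proof of Proposition 1

**Critical representations.** For completeness we recall the argument of Le Lan et al. (2023). For full-rank $\Phi$, the matrix $B=\Phi^\top L\Phi$ is invertible. The second equation of (2) gives $W=B^{-1}\Phi^\top G$, and the first then reads

$$AGG^\top\Phi=\Phi B^{-1}\Phi^\top GG^\top\Phi .$$

This implies that $\operatorname{span}\Phi$ is invariant. Conversely, if $AGG^\top\Phi=\Phi M$, then $\Phi^\top GG^\top\Phi=BM$, and the equation holds.

**The alternating schedule.** When $WW^\top=I$, the first equation of (2) gives $\Phi=AGW^\top$. The second gives weights with the same row space as $\Phi^\top G$. This is (4) with $s=0$. By (3), $\ker N=\ker N^\top=\ker\Gamma$. So if $G$ has full rank, the iterates keep full rank for almost every start.

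**Convergence.** Put $X=N-sI$ and $Z=Z_{d,s}$. Let $Z'$ be the complementary invariant subspace. By (4), the row space of $W_j$ is the image under $X^j$ of the row space of $W_0$.

For almost every $W_0$, that row space contains the graph of a linear map $K:Z\to Z'$. The row space of $W_j$ then contains the graph of $(X|_{Z'})^jK(X|_Z)^{-j}$. This map tends to zero, because the moduli of the two spectra are strictly separated.

Hence every vector of $U_{d,s}$ is a limit of vectors in $\operatorname{span}\Phi_j$. Applying this to the columns of $\Pi_{U_{d,s}}A$ proves the first claim.

If $|\mu_d|>|\mu_{d+1}|$, then $\dim Z=d$ and the row spaces converge to $Z$. The matrix $N$ is injective on $Z$: for $s=0$ this holds by definition, and for $s>0$ it is invertible. So $A\Gamma$ is injective on $Z$, and the feature spans converge. ∎

## Appendix B. Proof of Theorem 1

### B.1 Accretive matrices

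Compressions and inverses of accretive matrices are accretive.

**Lemma 1 (Omitted eigenvalues).** Let $X$ be accretive, with eigenvalues $|\mu_1|\ge|\mu_2|\ge\cdots$. For $r<p$,

$$|\mu_p|\le\frac{3p}{p-r}\,\sigma_{r+1}(X).$$

*Proof.* We may assume $\mu_p\ne0$. Let $M$ be the leading $p\times p$ block of a complex Schur form of $X$, with eigenvalues $\mu_1,\dots,\mu_p$. Put $\theta=\sigma_{r+1}(X)\ge\sigma_{r+1}(M)$ and $B=\theta M^{-1}$.

The matrix $B$ has at least $p-r$ singular values that are at least $1$. It is accretive, so $(I+B)^*(I+B)\succeq I+B^*B$. Taking determinants,

$$2^{p-r}\le|\det(I+B)|^2\le\exp(2p\theta/|\mu_p|).$$

The claim follows since $2/\log2<3$. ∎

For a square matrix $M$, define

$$R(w)=M(I-wM)^{-1},\qquad a_i(M)=\operatorname*{avg}_{|w|=1}\ \log^+\sigma_i(R(w)).$$

**Lemma 2 (From resolvents to singular values).** Let $M$ be accretive, with spectral radius less than $1$ and $\sigma_{m+1}(M)\le1/2$. Write $a_i=a_i(M)$. Then

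$$\sum_{j\le m}\sigma_j(M)^2\le C\Big(m+\sum_{i\le m}a_i^2\Big)\qquad\text{and}\qquad\sum_{i\le m}a_i\le10m .$$

*Proof.* Fix $j$ and put $\bar a_j=\frac1j\sum_{i\le j}a_i$. The function

$$u(w)=\frac1j\sum_{i\le j}\log^+\sigma_i(R(w))=\frac1j\max_{0\le i\le j}\log\|\wedge^iR(w)\|$$

is nonnegative and subharmonic near the closed unit disc. We bound it in two regions.

- For $|w|\le1/2$, the Poisson inequality gives $u(w)\le3\bar a_j$.
- Let $\operatorname{Re}w=-\eta$ with $0<\eta\le1$. Given $x$, put $v=(I-wM)^{-1}x$ and $y=Mv=R(w)x$. Then $x=v-wy$, so accretivity gives $\operatorname{Re}x^*y\ge\eta\|y\|^2$. Hence $\|R(w)\|\le1/\eta$ and $u(w)\le\log(1/\eta)$.

Take $\eta=1/(16(1+\bar a_j))$, and consider the half-disc $\{\operatorname{Re}w>-\eta,\ |w+\eta|<1/4\}$. It lies in $\{|w|\le1/2\}$. Seen from $0$, its arc has harmonic measure $\frac4\pi\arctan(4\eta)\le16\eta/\pi$. Therefore

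$$u(0)\le\log(1/\eta)+48\bar a_j\eta/\pi\le\log(1/\eta)+1 .$$

Since $R(0)=M$, we obtain

$$\sigma_j(M)\le\exp\Big(\frac1j\sum_{i\le j}\log^+\sigma_i(M)\Big)\le44(1+\bar a_j).\tag{5}$$

The first claim now follows from Hardy's inequality, $\sum_{j\le m}\bar a_j^2\le4\sum_{i\le m}a_i^2$.

For the second claim, write $M=F+E$, where $F$ is the rank-$m$ truncated singular value decomposition (SVD) and $\|E\|\le1/2$. Then

$$I-wM=(I-wE)J(w),\qquad J(w)=I-w(I-wE)^{-1}F .$$

The function $\det J$ is holomorphic and nonzero on the closed unit disc, and it equals $1$ at $0$. So $\log|\det J|$ has mean zero on the unit circle. Put $\beta=\frac1m\sum_{i\le m}\log^+\sigma_i(M)$. Since $\sigma_i(J)\le1+2\sigma_i(F)$,

$$\operatorname*{avg}_{|w|=1}\sum_i\log^+\sigma_i(J^{-1})=\operatorname*{avg}_{|w|=1}\sum_i\log^+\sigma_i(J)\le m(\log3+\beta).$$

Also $wR=J^{-1}(I-wE)^{-1}-I$, so $\sigma_i(R)\le1+2\sigma_i(J^{-1})$ on the circle. It follows that $\bar a_m\le2\log3+\beta$.

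Now (5) with $j=m$ gives $e^\beta\le44(1+2\log3+\beta)$. Hence $\beta\le7$ and $\bar a_m\le10$. ∎

### B.2 The resolvent of a Gaussian sketch

Fix $V\in\mathbb R^{S\times m}$ with orthonormal columns, where $m\le T$. For $\zeta\in\mathbb C\setminus\{0\}$, put

$$H=(\zeta I-N)^{-1},\qquad Y=H\Gamma^\top AV,\qquad Y'=H^\top\Gamma^\top A^\top V,$$

$$\Lambda(\zeta)=T^{-3}\|Y+Y'\|^{1/2}+\max_{2\le i\le m}(i/T)^3\sigma_i(Y)^{1/2}.$$

Here $\top$ is the transpose without conjugation, and an empty maximum is zero. For each $\zeta$ the inverse exists almost surely, since $\det(\zeta I-N)$ is a nonzero polynomial in $\Gamma$.

**Lemma 3 (Regularisation by Gaussian cumulants).** For every invertible real matrix $A$ and every $\zeta\ne0$, we have $\mathbb E\,\Lambda(\zeta)\le C$.

*Proof.* By rotation invariance, we may take $V=[e_1,\dots,e_m]$.

*The first term.* Let

$$f(\Gamma)=\det(\zeta I-N)=\zeta^T\det(I-A\Gamma\Gamma^\top/\zeta).$$

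Each column of $\Gamma$ contributes a rank-one term to $\Gamma\Gamma^\top$. So $f$ has degree at most two in each entry of $\Gamma$. Differentiation gives

$$(Y+Y')_{ai}=-\frac1f\,\frac{\partial f}{\partial\Gamma_{ia}} .$$

Given the other entries of $\Gamma$, this is a sum of at most two terms $-1/(\Gamma_{ia}-\rho)$ with $\rho\in\mathbb C$. Thus $\mathbb E|(Y+Y')_{ai}|^{1/2}\le CT^{1/4}$. Summing over the $mT$ entries gives $\mathbb E\|Y+Y'\|^{1/2}\le CT^3$.

*Distances between columns.* Put $D=\zeta A^{-1}-\Gamma\Gamma^\top$. Since $\Gamma^\top AD=(\zeta I-N)\Gamma^\top$, the columns of $Y$ are $y_i=\Gamma^\top D^{-1}e_i$. They are almost surely linearly independent, because $\Gamma^\top AV$ has rank $m$.

Fix $1\le j<l\le m$. Let $g^\top$ be row $l$ of $\Gamma$, and condition on the other rows. The space

$$\mathcal K=\{x\in\mathbb C^S:\ x_l=0,\ (Dx)_i=0\text{ for all }i\notin\{1,\dots,j,l\}\}$$

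has dimension at least $j$. Neither $\mathcal K$ nor the restriction of $\Gamma^\top$ to it depends on $g$. For $x\in\mathcal K$,

$$\Gamma^\top x=\sum_{i\le j}(Dx)_i\,y_i+(Dx)_l\,y_l .\tag{6}$$

In particular, $\Gamma^\top$ is injective on $\mathcal K$. We can therefore choose $x_1,\dots,x_j\in\mathcal K$, independently of $g$, so that $O=\Gamma^\top[x_1,\dots,x_j]$ has orthonormal columns.

Define $h\in\mathbb C^j$ by $h_a=(Dx_a)_l$. Then $h=h^0-O^\top g$, where $h^0$ does not depend on $g$. The vector $x=\sum_a\bar h_ax_a$ satisfies $\|\Gamma^\top x\|=\|h\|$ and $(Dx)_l=\|h\|^2$. So (6) gives

$$\operatorname{dist}\big(y_l,\operatorname{span}(y_1,\dots,y_j)\big)\le1/\|h\|.$$

The real-linear map $g\mapsto O^\top g$ has Gram matrix $\frac12(OO^*+\overline{OO^*})\succeq\frac12OO^*$. It therefore has $j$ singular values that are at least $1/\sqrt2$. Shifting a centred real Gaussian stochastically increases its absolute value. Hence $\|h\|^2$ stochastically dominates $\chi_j^2/(2T)$.

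*The second term.* By the Eckart–Young theorem, for $i>j$,

$$(i-j)\,\sigma_i(Y)^2\le\sum_{l>j}\operatorname{dist}\big(y_l,\operatorname{span}(y_1,\dots,y_j)\big)^2 .$$

For $i\ge6$, take $j=\lfloor i/2\rfloor$ and use $\mathbb E[1/\chi_j^2]=1/(j-2)$. This gives $\mathbb E\,\sigma_i(Y)^2\le CmT/i^2$. For $2\le i\le5$, take $j=1$, which gives $\mathbb E\,\sigma_i(Y)^{1/2}\le CmT^{1/4}$.

In both cases $\mathbb E\,\sigma_i(Y)^{1/2}\le C(T/i)^2$. The maximum in $\Lambda$ is at most eight times the sum of its terms over powers of two. Its expectation is thus at most $C\sum_{2^a\le m}2^a/T\le C$. ∎

### B.3 Analysis

We use two standard facts.

- **Extreme singular values** (Davidson and Szarek, 2001). For $m\le T$, the singular values of an $m\times T$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt T$ with probability at least $1-2e^{-u^2/2}$.
- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). For a standard Gaussian vector $g$ and a real square matrix $M$, we have $|g^\top Mg-\operatorname{tr}M|\le C(\sqrt u\,\|M\|_F+u\|M\|)$ with probability at least $1-2e^{-u}$.

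Fix $B\in\mathbb R^{S\times S}$. Apply the second fact with $M=xy^\top\otimes B/T$ and $u=6T$, for all $x,y$ in a $1/4$-net of the unit sphere of size at most $9^T$. With probability at least $1-2e^{-T}$,

$$\Big\|\Gamma^\top B\Gamma-\frac{\operatorname{tr}B}{T}I\Big\|\le C\Big(\frac{\|B\|_F}{\sqrt T}+\|B\|\Big).\tag{7}$$

**Step 1: Setup.** Let $r=\lfloor3k/2\rfloor$, and let $A_r$ be the rank-$r$ truncated SVD of $A$. Let the columns of $V$ be an orthonormal basis for the sum of the row and column spaces of $A_r$. Their number $m$ satisfies $k\le r\le m\le3k$. Put

$$B_0=A-A_r,\qquad B_1=A(I-VV^\top),\qquad B_2=A^\top(I-VV^\top),\qquad b=\frac{\operatorname{tr}B_0}T .$$

We treat $s=s_*$ and $s=0$ together. In the first case let $t=\sqrt{2\tau_k/k}$. In the second let $t=\max\{\sqrt{2\tau_k/k},|b|\}$. Since $b^2\le S\tau_k/T^2$, it suffices to prove

$$\mathcal E(U_{2k,s})\le Ckt^2\min\{k,\log(T/(k\delta))\}.\tag{8}$$

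We have $\sigma_{r+1}(A)^2\le\tau_k/(r+1-k)\le t^2$. Also $B_1=B_0(I-VV^\top)$ and $B_2=B_0^\top(I-VV^\top)$. So for $i=0,1,2$,

$$\|B_i\|\le t,\qquad\|B_i\|_F\le\sqrt k\,t,\qquad|\operatorname{tr}B_i/T-b|\le mt/T\le t .$$

Apply the first fact to $V^\top G$, and apply (7) to $B_0,B_1,B_2$ and $B_0^\top B_0$. With probability at least $1-10e^{-T/32}\ge1-\delta/2$,

$$\tfrac12\le\sigma_m(V^\top\Gamma)\le\|V^\top\Gamma\|\le2,\qquad\|B_0\Gamma\|\le Ct,\qquad\|\Gamma^\top B_i\Gamma-bI\|\le Ct .\tag{9}$$

We work on this event.

We claim that $|s-b|\le Ct$. This is immediate for $s=0$. For $s=s_*$, take a real unit vector $x$ and put $v=VV^\top\Gamma x$. Then

$$x^\top Nx=v^\top A_rv+x^\top\Gamma^\top B_0\Gamma x .$$

The last term is within $Ct$ of $b$. The first term equals $v^\top Av-v^\top B_0v\ge-4t$, and it vanishes on the nonzero subspace $\ker(V^\top\Gamma)$. Minimising over $x$ proves the claim.

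Put $X=N-sI$, which is accretive, and $E_i=\Gamma^\top B_i\Gamma-sI$. Then $\|E_i\|\le C_1t$ for a universal constant $C_1$. Since $X=\Gamma^\top A_r\Gamma+E_0$, Lemma 1 with $p=2k+1$ gives

$$\sigma_{r+1}(X)\le C_1t,\qquad|\mu_{2k+1}|\le12C_1t .\tag{10}$$

Let $Z=Z_{2k,s}$. Relative to $Z\oplus Z^\perp$, write

$$X=\begin{pmatrix}X_{11}&X_{12}\\0&X_{22}\end{pmatrix}.$$

The block $X_{22}$ is accretive and has spectral radius $|\mu_{2k+1}|$.

**Step 2: Reduction to $X_{22}$.** Define

$$K=(X_{11}+tI)^{-1}X_{12},\qquad Q=\begin{pmatrix}I&K\\0&0\end{pmatrix}.$$

If $x$ has component $v$ in $Z^\perp$, then

$$(I-Q)x=(-Kv,\ v),\qquad X(I-Q)x=(tKv,\ X_{22}v).$$

Accretivity gives $t\|Kv\|^2\le\|v\|\,\|X_{22}v\|$, so $2t\|Kv\|\le t\|v\|+\|X_{22}v\|$. Hence

$$t\|Qx\|+t\|(I-Q)x\|+\|X(I-Q)x\|\le C\big(t\|x\|+\|X_{22}v\|\big).\tag{11}$$

Let $\Omega\in\mathbb R^{T\times m}$ be the pseudoinverse of $V^\top\Gamma$. Then $\|\Omega\|\le2$ and $A_r\Gamma\Omega V^\top=A_r$. The columns of $A\Gamma Q\Omega V^\top$ lie in $U_{2k,s}$, and

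$$A-A\Gamma Q\Omega V^\top=B_0+A_r\Gamma(I-Q)\Omega V^\top-B_0\Gamma Q\Omega V^\top .$$

On the range of $A_r$ we have $\|y\|\le2\|\Gamma^\top y\|$ by (9). So the middle term has Frobenius norm at most $2\|(X-E_0)(I-Q)\Omega\|_F$. The last term has Frobenius norm at most $Ct\|Q\Omega\|_F$.

Apply (11) to the $m$ columns of $\Omega$, and note that $\|X_{22}\Pi_{Z^\perp}\Omega\|_F^2\le4\sum_{j\le m}\sigma_j(X_{22})^2$. This gives

$$\mathcal E(U_{2k,s})\le C\Big(kt^2+\sum_{j\le m}\sigma_j(X_{22})^2\Big).\tag{12}$$

For a reversible chain, $X$ is symmetric and $\|X_{22}\|=|\mu_{2k+1}|$. In that case (10) and (12) finish the proof.

**Step 3: A circle on which the resolvent is small.** Write $z=\zeta-s$, so that $H=(zI-X)^{-1}$. We have $\Gamma^\top AVV^\top\Gamma=X-E_1$ and $\Gamma^\top A^\top VV^\top\Gamma=X^\top-E_2$. Therefore

$$H(zI-E_1)=I+YV^\top\Gamma,\qquad H^\top(zI-E_2)=I+Y'V^\top\Gamma .$$

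Suppose that $|z|\ge4C_1t$. The first identity, and the sum of the two, give respectively

$$\sigma_i(zH)\le\tfrac43\big(1+2\sigma_i(Y)\big),\qquad\|z(H+H^\top)\|\le2+2\|Y+Y'\|+\tfrac12\|zH\| .$$

For complex unit vectors $u,v$ we have $u^*(uv^\top+vu^\top)\bar v=1+|u^*v|^2\ge1$. Applying this to the leading term of the SVD of $H$ shows that $\|H+H^\top\|\ge\sigma_1(H)-2\sigma_2(H)$. Hence

$$\sigma_1(zH)\le4+4\|Y+Y'\|+4\sigma_2(zH).$$

Since $X(zI-X)^{-1}=zH-I$, we conclude that for $1\le i\le m$,

$$\sigma_i\big(X(zI-X)^{-1}\big)\le C\,(T/i)^6\,\big(1+\Lambda(z+s)\big)^2 .\tag{13}$$

On the event (9), the annulus $13C_1t\le|\zeta-s|\le26C_1t$ lies in a deterministic disc with centre $b$ and radius $Ct$. By Lemma 3, Tonelli's theorem and Markov's inequality, the integral of $\Lambda$ over this disc is at most $Ct^2/\delta$ with probability at least $1-\delta/2$.

When both events hold, there is a radius $\theta\in[13C_1t,26C_1t]$ such that $\Lambda$ has mean at most $C/\delta$ on the circle $|\zeta-s|=\theta$. By (13) and Jensen's inequality, for $i\le m$,

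$$a_i(X/\theta)\le\ell+6\log(m/i),\qquad\text{where }\ell=C\log(T/(k\delta)).\tag{14}$$

**Step 4: Conclusion.** By (10), the matrix $M=X_{22}/\theta$ satisfies the hypotheses of Lemma 2. The matrix $X_{22}(zI-X_{22})^{-1}$ is a diagonal block of $X(zI-X)^{-1}$. So the numbers $a_i=a_i(M)$ also satisfy (14).

Lemma 2 gives $\sum_{i\le m}a_i\le10m$, and hence $\sum_{i\le m}a_i^2\le100m^2$. Using $a^2\le2\ell a+(a-\ell)_+^2$ for $a\ge0$, we also get

$$\sum_{i\le m}a_i^2\le20\ell m+36\sum_{i\le m}\log^2(m/i)\le20\ell m+72m .$$

The first inequality of Lemma 2 now yields

$$\sum_{j\le m}\sigma_j(X_{22})^2\le C\theta^2m\min\{m,\ell\}.$$

Substituting into (12) proves (8). ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 2

Split each function into its mean over corridors and a remainder. This shows that $P$ is orthogonally similar to the direct sum of one cyclic shift of size $n$ and $q-1$ copies of the nilpotent shift $J$ of size $n$. In particular, $I-PP^\top$ is an orthogonal projection of rank $q-1$.

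**The optimal error.** The cyclic block of $A$ is normal. For $-n/2<j\le n/2$, its squared singular values satisfy

$$|1-\gamma e^{2\pi\mathrm ij/n}|^{-2}=\big((1-\gamma)^2+4\gamma\sin^2(\pi j/n)\big)^{-1}\le\frac{n^2}{1+8j^2}.$$

They sum to at most $2n^2$. Each of the other blocks has entries in $[0,1]$. Hence $\|A\|_F^2\le2qn^2=2nS$, which also gives $\tau_k\le8S^2/k$ when $k<4q$.

For $k\ge4q$, put $h=\lfloor k/(2q)\rfloor-1\ge k/(6q)$. Closing each nilpotent shift into a cycle changes $P$, and hence $A$, by a matrix of rank at most $q-1$. Keep this correction, together with the frequencies $|j|\le h$ in each of the $q$ cycles. The result has rank at most $q(2h+2)\le k$, so

$$\tau_k\le2q\sum_{j>h}\frac{n^2}{8j^2}\le\frac{qn^2}{4h}\le\frac{8S^2}k .$$

**The perturbed spectrum.** Let $M=A\Gamma\Gamma^\top$. Since $\|A\|\le n$, we have $\|M-A\|\le n20^{-n}\le1/200$. By (3), every eigenvalue of $M$ has real part at least $1/2-1/200$.

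Consider the circle $|z-1|=1/4$. The eigenvalues of the cyclic block of $A$ are at distance at least $\gamma/(1+\gamma)\ge1/3$ from $1$. So its resolvent has norm at most $12$ on the circle. On each other block, the resolvent is

$$\frac{I-\gamma J}{z-1}\sum_{i=0}^{n-1}\Big(\frac{z\gamma J}{z-1}\Big)^i,$$

which has norm at most $2\cdot5^n$.

Since $2\cdot5^n\cdot n20^{-n}<1$, no eigenvalue crosses the circle along the segment from $A$ to $M$. So $M$ has $(q-1)n\ge S/2$ eigenvalues inside it, each with real part at least $3/4$.

**A trace bound.** Let $U$ be invariant under $M$, with dimension $p\le S/4$, and put $\Pi=I-\Pi_U$. Then $\operatorname{tr}(\Pi M)$ is the sum of $S-p$ eigenvalues of $M$. At least $S/4$ of them lie inside the circle. Also $|\operatorname{tr}(\Pi(M-A))|\le S/200$. Therefore

$$2\operatorname{tr}(\Pi A)-(S-p)\ge2\Big(\frac S{16}-\frac S{200}-\frac S{200}\Big)\ge\frac S{10}.$$

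On the other hand, (3) gives

$$\Pi(A+A^\top-I)\Pi=F+(1-\gamma^2)\Pi AA^\top\Pi,\qquad F=\gamma^2\Pi A(I-PP^\top)A^\top\Pi .$$

Here $0\preceq F\preceq\Pi(A+A^\top)\Pi$ and $\operatorname{rank}F\le q$. Hence $\operatorname{tr}F\le\sqrt q\,\|F\|_F\le2\sqrt{q\,\mathcal E(U)}$. Taking traces,

$$\frac S{10}\le2\sqrt{q\,\mathcal E(U)}+\frac2n\,\mathcal E(U).$$

With $x=\mathcal E(U)/(nS)$, this reads $1/10\le2\sqrt x+2x$, which forces $x\ge1/500$. ∎

### C.2 Proof of Theorem 2

Suppose first that $\log(T/k)<20$. Take $\gamma=0$ and a cycle on $8k$ states. Then $A=I$, so $\mathcal E(U)\ge6k$ while $\tau_k=7k$.

Otherwise, take the corridor task with

$$n=\min\{4k,\lfloor\log(T/k)/10\rfloor\},\qquad q=\lceil8k/n\rceil .$$

Then $n,q\ge2$ and $8k\le S\le12k$.

With probability at least $1-2e^{-S/2}\ge0.9$, all $S$ singular values of $\Gamma$ are within $2\sqrt{S/T}$ of $1$. On this event,

$$\|\Gamma\Gamma^\top-I\|\le6\sqrt{S/T}\le21e^{-5n}\le20^{-n}.$$

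Since $2k\le S/4$, Proposition 2 applies to every critical representation $U$ of dimension at most $2k$. It gives

$$\frac{\mathcal E(U)}{\tau_k}\ge\frac{nk}{4000\,S}\ge\frac n{48000}.\qquad∎$$

### C.3 Proof of Corollary 1

Rescaling $G$ does not change the critical representations. Part 1 therefore follows from Proposition 2 with $\Gamma=I$ and $S=2n$.

Part 2 follows from Theorem 1 and the bound $\tau_k\le32n^2/k$.

For part 3, choose $c$ small enough that part 2 gives $\sqrt{\mathcal E(U)}\le n/50$. Since $\|A\|_F\le2n$,

$$2n\,\|\Pi_U-\Pi_{U'}\|\ge\sqrt{\mathcal E(U')}-\sqrt{\mathcal E(U)}\ge\frac n{\sqrt{250}}-\frac n{50}\ge\frac n{25}.\qquad∎$$
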